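# The Price of Black-Box Estimators for Split Selection in Evolving Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Bifet and Gavaldà make a stream learner adaptive by giving each of its counters an estimator that decides by itself what to forget. We determine what this design costs a decision tree node with two classes, attributes of $V$ values, and independent examples.

Suppose that after a change one attribute leads in information gain by a small gap $\gamma$. Counters reset at the change find it, with confidence $1-\delta$, from $O(t)$ examples, where $t=\ln(1/\delta)/\gamma^2$. We prove that, for small $\gamma$ and $\delta$, a node that ranks attributes by gains computed from separate estimators needs $\Omega(Vt)$ examples in the worst case, provided it is eventually right on stationary streams. This holds for every estimator, with no assumption on its accuracy or resources. A simple estimator attains the bound up to a logarithmic factor.

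More generally, let the values of each of two attributes be divided among $m\ge3$ modules, with at least two values each, whose outputs are added. The optimal recovery time then has order $m(\ln(1/\delta)+\ln\ln(1/\gamma))/\gamma^2$, the second term being necessary along a sequence $\gamma\to0$.

## 1 Introduction

A learner on a changing stream must decide how much of its past to trust. CVFDT [14] leaves this decision to the user, who sets one window length. Bifet and Gavaldà [4] leave it to the statistics themselves. Their Hoeffding Adaptive Tree takes the Hoeffding tree learner VFDT [8] and replaces every attribute-value-class counter with a black-box estimator such as `ADWIN` [3].

Their Theorem 5.1 states, with a proof sketch, that a split which takes VFDT $t$ examples is found within $O(V^2t\log(tV))$ examples of an abrupt change. In a footnote they express the hope of reducing this delay to $ct$ with $c<4$. Since the estimator is a replaceable part, one may also try to get there with a better one.

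We show that no estimator brings the node's ranking of attributes to that speed. The factor $V^2$ can be lowered to $V$, and no further. The table gives the recovery times for two attributes, for $\gamma$ below a small constant times $1/V$, and for $\delta$ below a small constant times $1/(V\ln(e/\gamma))$.

| Statistics at the node | Recovery time | Source |
|---|---|---|
| Counters reset at the change by an oracle | $O(t)$ | Lemma 5.1 |
| One `ADWIN` per counter | $O(V^2t\log(tV))$ | stated in [4] |
| Best possible estimator per counter | $\Theta(Vt)$ | Theorems 3.1, 5.1 |
| Best possible $m\ge3$ modules per attribute | $\Theta(mt)$ | Theorems 3.1, 5.2 |
| One module per attribute | $O(t)$ | Theorem 5.2 |

The intuition is simple. In $n$ examples, a frequency near $1/V$ can move by $1/\sqrt{Vn}$ without its estimator noticing. If all frequencies move coherently, the gain moves by $\sqrt{V/n}$.

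This is far from a proof, because an estimator need not notice a change in order to pass it on. It could report noisy recent averages whose errors cancel in the sum, or encode several time scales in the digits of its output. We rule out all such strategies, using only that the node is right on stationary streams.

Section 2 sets up the model and Section 3 proves the main lower bound. Section 4 extends it to change detectors and to the iterated logarithm. Section 5 gives matching algorithms. All results concern the choice of the splitting attribute rather than classification error. They describe orders of growth, and our constants are much too crude for numerical predictions.

## 2 A Model for Modular Stream Learners

**2.1 Gains and recovery time.** An example has $A$ attributes with $V$ values each, and a class $y\in\{0,1\}$. Examples are independent. Let $P_{a,v,k}$ be the probability that attribute $a$ has value $v$ and the class is $k$. Put

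$$\phi(r,s)=r\ln\frac{r+s}{r}+s\ln\frac{r+s}{s},\qquad H(a)=\sum_v\phi(P_{a,v,0},P_{a,v,1}).$$

The gain $G(a)$ is the class entropy minus $H(a)$. The *gap* of a distribution is the difference between its two largest gains.

We write $t=\ln(1/\delta)/\gamma^2$. This is the order of the sample size at which the threshold of VFDT falls below $\gamma$, and we read the $t$ of [4] in this way.

A stream *changes from $D_0$ to $D_1$ at time $T\ge0$* if its first $T$ examples follow $D_0$ and the rest follow $D_1$. A node has *recovery time* $n(\cdot)$ at confidence $1-\delta$ if the following holds for all $\gamma>0$, all $T$ and $D_0$, and all $D_1$ of gap at least $\gamma$: for each $n\ge n(\gamma)$, the node ranks the best attribute of $D_1$ first at time $T+n$ with probability at least $1-\delta$. Here $n(\gamma)$ is a finite integer for every $\gamma$.

**2.2 Three kinds of nodes.**

- *Counter nodes.* For each $(a,v,k)$, an arbitrary algorithm reads the bits indicating "$a=v$ and $y=k$" and outputs $\hat P_{a,v,k}\ge0$. The class entropy is estimated once for all attributes, so it cancels. The node ranks first the attribute that minimizes
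$$\hat H(a)=\frac{\sum_v\phi(\hat P_{a,v,0},\hat P_{a,v,1})}{\sum_v(\hat P_{a,v,0}+\hat P_{a,v,1})},$$
with $0/0=\ln2$. This is our formalization of a node in [4].

- *Block nodes.* The values of each attribute are partitioned into $m$ blocks, each of at least two values. The module of a block sees all labels, and sees the value of the attribute when it lies in the block. It outputs an arbitrary real number. The attribute with the least sum of outputs is ranked first.

- *Additive rules.* There are two attributes, $a$ and $b$, and the values of $a$ are partitioned as above. The *public record* $Z$ contains a random string and, for every example so far, its label, its value of $b$, and the block of its value of $a$. Module $j$ sees $Z$ and the values of $a$ that fall in block $j$. It outputs an arbitrary real score $S_j$. The rule prefers $a$ if $\sum_jS_j>0$, and $b$ otherwise.

We prove our lower bounds for additive rules. With two attributes, these include both other kinds of node, randomized or not. For block nodes this is immediate. For counter nodes, $\hat H(b)$ is public, and $\hat H(a)<\hat H(b)$ is equivalent to

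$$\sum_v\Big[\hat H(b)(\hat P_{a,v,0}+\hat P_{a,v,1})-\phi(\hat P_{a,v,0},\hat P_{a,v,1})\Big]>0.$$

Grouping the values gives an additive rule with $m=\lfloor V/2\rfloor$.

Ties may be broken by any function of $Z$. Given $Z$ the total score takes finitely many values, so a tiny shift of one score implements the tie-breaking.

## 3 A Lower Bound for Every Estimator

Informally, our main theorem says that an additive rule which resolves small gaps on stationary streams must be slow after a change. The slowdown is the effective number of its modules.

The *loads* of a distribution are the probabilities $p=(p_1,\dots,p_m)$ of the blocks of $a$. Let

$$\kappa=\Big(\sum_j\sqrt{p_j}\Big)^2,$$

which equals $m$ for uniform loads. Given $p$, a rule is *$(\gamma',\delta)$-reliable at time $\tau$* if it errs at that time with probability at most $\delta$ on every stationary stream with loads $p$ and gap at least $\gamma'$.

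**THEOREM 3.1.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $m\ge3$, $0<\gamma\le c\min_jp_j$, $0<\delta\le\delta_0$, and*

$$n\le c\,\kappa\,\ln(1/\delta)/\gamma^2.$$

*Suppose an additive rule is $(c\gamma/m^2,\delta)$-reliable at time $T+n$. Then there are distributions $D_0,D_1$ with loads $p$ such that:*

- *the gap of $D_1$ lies in $[\gamma,33\gamma]$;*
- *on the stream that changes from $D_0$ to $D_1$ at time $T$, the rule errs at time $T+n$ with probability at least $0.4$.*

Taking uniform loads and $T\ge n(c\gamma/m^2)$ gives the following.

**COROLLARY 3.1.** *For two attributes, $\delta\le\delta_0$ and $\gamma\le c/V$, every counter node with $V\ge6$ has recovery time $n(\gamma)=\Omega(Vt)$. Every block node with $m\ge3$ has $n(\gamma)=\Omega(mt)$.*

The proof has three steps. Reliability forces the scores to be almost constant on stationary streams. After a small change, they therefore deviate only through events that used to be rare. Such events are far more likely under a change twice as large, so a few misleading modules can drown out all the others.

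**3.1 The hard distributions.** Number the blocks so that $p_1,p_2$ are the two smallest loads. Name two values of block $j$ as $(j,0)$ and $(j,1)$, and use the same names for $2m$ values of $b$. For parameters $\theta_1,\dots,\theta_m$, generate an example as follows.

1. Let $y=1$ with probability $9/10$. Independently, draw $j$ from $p$.
2. Let $a=(j,y)$ with probability $q(\theta_j)$, and $a=(j,1-y)$ otherwise. Here $q(\theta)=2e^\theta/(1+2e^\theta)$.
3. Independently, let $b=(j,y)$ with probability $q(0)=2/3$, and $b=(j,1-y)$ otherwise.

Call the indicator of $a=(j,y)$ the *hidden bit*. The law of $Z$ does not depend on the parameters. Given $Z$, the hidden bits are independent, so the scores are independent and each takes finitely many values.

Since $j$ is independent of $y$,

$$G(a)-G(b)=\sum_jp_j\,g(\theta_j),\qquad g(\theta)=I(q(\theta))-I(2/3),$$

where $I(q)=h(0.1+0.8q)-h(q)$ and $h$ is the binary entropy. We have

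$$\alpha:=g'(0)=\tfrac29\big(\ln2-0.8\ln\tfrac{19}{11}\big)>0.$$

Fix $\bar\theta\in(0,\ln2]$ such that $\alpha/2\le g(\theta)/\theta\le2\alpha$ for $0<|\theta|\le\bar\theta$.

*Stationary distributions.* Let $M=2^d$ be the least power of two that is at least $\max\{2^{100},25m^2\}$, and put $\gamma_0=\gamma/(2M)$. For $0\le u,k<M$, define $D(u,k)$ by

$$p_1g(\theta_1)=(2u+1)\gamma_0,\qquad p_2g(\theta_2)=-2k\gamma_0,\qquad\theta_3=\dots=\theta_m=0.$$

If $c$ is small, such $\theta_1=\theta_1(u)$ and $\theta_2=\theta_2(k)$ exist in $[-\bar\theta,\bar\theta]$, and $\gamma_0\ge c\gamma/m^2$. The gap of $D(u,k)$ is at least $\gamma_0$, and $a$ is best exactly when $u\ge k$.

*Distributions after the change.* Put

$$s=\sum_{j\ge3}\sqrt{p_j}\ge\frac{\sqrt\kappa}3,\qquad\beta=\frac{8\gamma}{\alpha s},\qquad\beta_j=\frac{\beta}{\sqrt{p_j}},\qquad n^*=\frac{\ln(1/\delta)}{2\beta^2}.$$

Then $\beta_j^2\le576c^2/(\alpha^2m)$ and $n^*\ge\alpha^2\kappa t/1152$. We take $c$ small enough that $2\beta_j\le\bar\theta$, $\beta_j^2\le1/(6m)$, and $n\le n^*$.

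For $\omega_3,\dots,\omega_m\in\{\pm1,\pm2\}$, obtain $D'(u,\omega)$ from $D(u,0)$ by setting $\theta_j=\omega_j\beta_j$ for $j\ge3$. Let $\sigma=\pm1$, and suppose

$$\sum_{j\ge3:\ \omega_j\ne\sigma}\sqrt{p_j}\le s/18.\tag{1}$$

Then

$$2\gamma=\alpha\beta s\Big(\frac{17}{36}-\frac4{18}\Big)\le\sigma\sum_{j\ge3}p_jg(\theta_j)\le4\alpha\beta s=32\gamma.\tag{2}$$

Block 1 contributes less than $\gamma$, and block 2 contributes nothing. So the gap of $D'(u,\omega)$ lies in $[\gamma,33\gamma]$, and $a$ is best exactly when $\sigma=1$.

**3.2 What reliability forces.** The first two lemmas concern only stationary streams, at a time when the rule is reliable. Put $\eta=\sqrt\delta$. Given $Z$, let $R=\sum_{j\ge3}S_j$ under $\theta_3=\dots=\theta_m=0$. Let $\mu_j$ be a median of $S_j$ under this law, and put $X_j=S_j-\mu_j$.

**LEMMA 3.1.** *There are functions $r^-<r^+$ of $Z$ such that, with $w=r^+-r^-$:*

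1. *$\Pr(r^-\le R\le r^+\mid Z)\ge1-2\eta$.*
2. *Under $D(u,k)$, we have $\Pr(S_1+S_2+r^-\le0)\le\eta$ if $u\ge k$, and $\Pr(S_1+S_2+r^+>0)\le\eta$ if $u<k$.*
3. *Under $\theta_3=\dots=\theta_m=0$, we have $\sum_{j\ge3}\Pr(|X_j|>w\mid Z)\le32\eta$.*

*Proof.* Let $r^-$ be the least $r$ with $\Pr(R\le r\mid Z)\ge\eta$, and $r^+$ the greatest $r$ with $\Pr(R\ge r\mid Z)\ge\eta$. This gives item 1 and $r^-\le r^+$.

Let $u\ge k$. Given $Z,S_1,S_2$ with $S_1+S_2+r^-\le0$, the rule errs with probability at least $\eta$. That event therefore has probability at most $\delta/\eta=\eta$. The case $u<k$ is symmetric.

Now lower $r^-$ by a positive amount so small that none of the finitely many positive values of $S_1+S_2+r^-$ becomes nonpositive. Items 1 and 2 still hold, and $w>0$.

For item 3, condition on $Z$ and take independent copies $S_j'$. By item 1, $|\sum_{j\ge3}(S_j-S_j')|>w$ has probability at most $4\eta$. Lévy's inequality [16, Proposition 2.3] states that independent symmetric variables $Y_j$ satisfy

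$$\Pr(\max_j|Y_j|>w)\le2\Pr\Big(\Big|\sum_jY_j\Big|>w\Big).$$

Hence the numbers $a_j=\Pr(|S_j-S_j'|>w)$ satisfy $\prod_j(1-a_j)\ge1-8\eta$, and so $\sum_ja_j\le-\ln(1-8\eta)\le16\eta$. Finally, $\Pr(|X_j|>w)\le2a_j$ because $\mu_j$ is a median. ∎

Call a module $j\ge3$ *loud* if $|X_j|>w$. So far $w$ could be huge. The next lemma shows that it is negligible on the scale at which the rule works. Write $Q(X,\lambda)$ for the largest probability, given $Z$, that $X$ lies in a closed interval of length $\lambda$.

**LEMMA 3.2.** *Let $U$ be uniform on $\{0,\dots,M-1\}$, and give block 1 the parameter $\theta_1(U)$. Then $\mathbb E\,Q(S_1,4mw)\le0.03$.*

*Proof.* In this proof entropies are in bits, and $h_2$ is the binary entropy. Let $\bar S=\lfloor S_1/w\rfloor$. Given $Z$, draw for each $k$ an independent score $S_2^k$ of module 2 under $\theta_2(k)$. We have

$$S_1+S_2^k+r^-<w\bar S+S_2^k+r^+\le S_1+S_2^k+r^+.$$

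By Lemma 3.1, for each $k$ and each value of $U$, testing whether the middle expression is positive decides whether $U\ge k$ with error probability at most $\eta$.

Each binary digit of $U$ is the answer to one such question, with $k$ determined by the more significant digits. By Fano's inequality and the chain rule, the entropy of $U$ given $\bar S$, $Z$ and all the $S_2^k$ is at most $d\,h_2(\eta)$. Given $Z$, the $S_2^k$ are independent of $(U,\bar S)$, and $U$ is uniform. So the conditional mutual information satisfies

$$I(U;\bar S\mid Z)\ge d\,(1-h_2(\eta)).$$

Let $J$ indicate that $S_1$ lies in an interval attaining $Q(S_1,4mw)$, and put $\pi=\Pr(J=1)=\mathbb E\,Q(S_1,4mw)$. Given $Z$ and $J=1$, the variable $\bar S$ takes at most $4m+1\le2^{d/2}$ values. Thus

$$I(U;\bar S\mid Z)\le1+I(U;\bar S\mid J,Z)\le1+\pi d/2+(1-\pi)d.$$

The two bounds give $\pi\le2/d+2h_2(\eta)$, which is at most $0.03$ for small $\delta_0$. ∎

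We now turn to streams that change. Let $N_j$ count the examples in block $j$ among the last $n$. Call $Z$ *typical* if $N_j\le2n^*p_j$ for all $j\ge3$. Since $n^*p_j/3=\ln(1/\delta)/(6\beta_j^2)\ge m\ln(1/\delta)$, the Chernoff bound shows that $Z$ is atypical with probability at most $m\delta^m\le\delta$.

Given $Z$, let $P_{j,\omega}$ be the law of the hidden bits of block $j$ when its parameter moves from $0$ to $\omega\beta_j$ at time $T$. Write $\mathbb E_{j,\omega}$ for its expectation.

**LEMMA 3.3.** *Let $Z$ be typical, $j\ge3$ and $\sigma=\pm1$. For every function $f\ge0$ and event $\mathcal E$ of the hidden bits of block $j$,*

$$\mathbb E_{j,\sigma}[f\mathbf 1_{\mathcal E}]\le\delta^{-1/8}\sqrt{\mathbb E_{j,2\sigma}[f^2]\;P_{j,0}(\mathcal E)}.$$

*Proof.* A hidden bit equals $\zeta$ with probability $2^\zeta e^{\theta\zeta-\Lambda(\theta)}$, where $\Lambda(\theta)=\ln(1+2e^\theta)$ and $\Lambda''\le1/4$. With $\theta=\sigma\beta_j$, we have pointwise

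$$\frac{P_{j,\sigma}^2}{P_{j,0}P_{j,2\sigma}}=e^{N_j(\Lambda(0)+\Lambda(2\theta)-2\Lambda(\theta))}\le e^{N_j\beta_j^2/4}\le\delta^{-1/4}.$$

Take square roots and apply Cauchy–Schwarz. ∎

**3.3 Proof of Theorem 3.1.** We use Esseen's inequality [9]. There is an absolute constant $C_0$ such that, for independent $Y_j$ with independent copies $Y_j'$ and for $x>0$,

$$Q\Big(\sum_jY_j,\,x\Big)\le C_0\Big(\sum_j\mathbb E\min\{(Y_j-Y_j')^2/x^2,\,1\}\Big)^{-1/2}.$$

Let $\nu=1/1000$. Choose $K$ with $4C_0/\sqrt{\nu(1-\nu)K}\le0.01$, and then $\delta_0$ small enough that $\sqrt{32K}\,\delta_0^{1/8}\le0.01$.

*A random instance.* Draw $U$ uniformly, and a uniform sign $\sigma$. Make each block $j\ge3$ a *decoy* with probability $\nu$. A decoy gets $\omega_j$ uniform in $\{-2,2\}$, and every other block gets $\omega_j=\sigma$. All these draws are independent. Put $D_0=D(U,0)$ and $D_1=D'(U,\omega)$. By Markov's inequality, (1) fails with probability at most $0.018$.

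Let $Y_j=X_j$ for a decoy and $Y_j=0$ otherwise. The total score is $F+X$, where

$$F=S_1+S_2+\sum_{j\ge3}(\mu_j+Y_j),\qquad X=\sum_{j\ge3\text{ not a decoy}}X_j.$$

The variable $F$ is independent of $\sigma$. So the events $F>0$ and $\sigma=1$ disagree with probability exactly $1/2$. We show that $X$ is rarely large enough to alter the decision.

Fix a typical $Z$, and define

$$\psi(x)=\sum_{j\ge3}\ \sum_{\omega=\pm2}\mathbb E_{j,\omega}\min\{X_j^2/x^2,\,1\}.$$

This function is continuous and nonincreasing, and tends to $0$. Let $x$ be the least number with $x\ge mw$ and $\psi(x)\le K$.

*$X$ is small.* The modules that are not loud contribute at most $mw\le x$ to $|X|$. For the others, Lemma 3.3, Cauchy–Schwarz and Lemma 3.1 give

$$\sum_{j\ge3}\mathbb E_{j,\sigma}\big[\min\{|X_j|/x,1\}\,\mathbf 1_{j\text{ loud}}\big]\le\delta^{-1/8}\sqrt{32\eta\,\psi(x)}\le\sqrt{32K}\,\delta^{1/8}\le0.01.$$

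By Markov's inequality, with probability at least $0.99$ these truncated terms sum to less than 1 over the loud modules that are not decoys. In that case none of them is truncated, and $|X|<2x$.

*$F$ is large.* Given $Z$, the variables $S_1$, $S_2$ and all the $Y_j$ are independent. If $x=mw$, then $\Pr(|F|\le2x\mid Z)\le Q(S_1,4mw)$.

Otherwise $\psi(x)=K$. Restricting to the event that exactly one of $Y_j,Y_j'$ comes from a decoy, we get

$$\sum_j\mathbb E\min\{(Y_j-Y_j')^2/x^2,\,1\}\ge\nu(1-\nu)K.$$

By Esseen's inequality, $\Pr(|F|\le2x\mid Z)\le4Q(\sum_jY_j,x)\le0.01$.

*Conclusion.* Averaging over $Z$ and using Lemma 3.2,

$$\Pr(|X|\ge|F|)\le\delta+0.01+0.03+0.01\le0.06.$$

So with probability at least $0.5-0.06-0.018>0.4$, condition (1) holds and the rule errs. Some fixed $(U,\sigma,\omega)$ satisfying (1) therefore has error probability at least $0.4$. ∎

## 4 Two Further Lower Bounds

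**4.1 Adding change detectors.** In [4], a node can also react to an alarm by starting an alternate tree with fresh counters. It might likewise act as soon as the new attribute takes the lead once. We show that at high confidence neither event comes sooner than the bound of Theorem 3.1.

Let each module run any change detectors on what it sees. This includes detectors that read only the public record.

**THEOREM 4.1.** *Let $m,p,\gamma,\delta$ and $n\ge1$ be as in Theorem 3.1. Suppose the rule is $(c\gamma/m^2,\delta)$-reliable at each of the times $T+1,\dots,T+n$. Suppose also that, on every stationary stream, some detector fires during these times with probability at most $\delta$.*

*Let the stream change at time $T$ from $D(2m,0)$, where $a$ is best, to $D'(2m,(-1,\dots,-1))$, where $b$ is best with gap at least $\gamma$. Then, with probability at least $1-9mn\delta^{1/8}$, the rule prefers $a$ and no detector fires at any of these $n$ times.*

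Since $\kappa\le m\le c/\gamma$, this probability is close to 1 once $\delta$ is below a suitable fixed power of $\gamma$.

*Proof.* Fix one of the $n$ times, and apply Section 3.2 at that time. Given $Z$, draw independent scores $S_1^u$ and $S_2^k$ under $\theta_1(u)$ and $\theta_2(k)$. By Lemma 3.1, except with probability $(4m+1)\eta$,

$$S_1^u+S_2^u+r^->0\quad(0\le u\le2m),\qquad S_1^{u-1}+S_2^u+r^+\le0\quad(1\le u\le2m).$$

Subtracting gives $S_1^u-S_1^{u-1}>w$. Hence $S_1^{2m}+S_2^0+r^->2mw$.

Also by Lemma 3.1, on a stationary stream there is positive probability, given $Z$, that $R\ge r^-$ and no module is loud. Thus $\sum_{j\ge3}\mu_j\ge r^--mw$.

Given $Z$, the first two scores on our stream have the law of $(S_1^{2m},S_2^0)$. So, outside an event of probability $(4m+1)\eta$, the total score is positive unless some module is loud. For typical $Z$, Lemma 3.3 with $f=1$ and Cauchy–Schwarz bound the probability of a loud module by $\delta^{-1/8}\sqrt{32m\eta}$. The rule therefore prefers $b$ at this time with probability at most

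$$(4m+1)\delta^{1/2}+\delta+\sqrt{32m}\,\delta^{1/8}\le8m\delta^{1/8}.$$

Modules 1 and 2 see the same law as on the stationary stream $D(2m,0)$, so their detectors fire with probability at most $\delta$. For each other module, apply Lemma 3.3 at time $T+n$ and then Jensen's inequality. The probability that it fires and $Z$ is typical is at most $\delta^{3/8}$. Alarms thus contribute at most $2\delta+(m-2)\delta^{3/8}\le m\delta^{1/8}$, and a union bound completes the proof. ∎

In our distributions the posterior odds of class 1 are always at least $9/8$. The errors of a tree with correctly labelled leaves are therefore determined by the labels. A detector on the error rate of such a tree reads only the public record, and is covered by the theorem.

**4.2 The iterated logarithm.** Not knowing the size of a gap often costs an iterated logarithm [10]. That cost is also multiplied by $m$.

**THEOREM 4.2.** *Let $m\ge3$ and $\delta\le\delta_0$. If an additive rule has recovery time $n(\cdot)$, then*

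$$\limsup_{\gamma\to0}\frac{\gamma^2\,n(\gamma)}{\ln\ln(1/\gamma)}\ge\frac{\alpha^2}{576}\,m.$$

*Proof.* Take uniform loads and an integer $L\ge m^2$. For $1\le i\le L$, put $\gamma_i=2^{-i}c/m$, and let $\beta^{(i)}$ be the value of $\beta$ for $\gamma_i$. Let $n_i=\lfloor\ln L/(\beta^{(i)})^2\rfloor$. Build the distributions $D(u,k)$ for $\gamma_L$, and fix a time $\tau\ge\max\{n_L,\,n(c\gamma_L/m^2)\}$. Lemmas 3.1 and 3.2 apply at time $\tau$.

Stream $i$ starts from $D(U,0)$, with $U$ uniform. At time $\tau-n_i$, all blocks $j\ge3$ move to the parameter $\vartheta_i=-\sqrt m\,\beta^{(i)}$. By (2), $b$ is then best with gap at least $2\gamma_i-\gamma_L\ge\gamma_i$.

Put $F_0=S_1+S_2+\sum_{j\ge3}\mu_j$. Its law is the same on all these streams as on the stationary stream $D(U,0)$. On the latter, the rule is right and no module is loud with probability at least $1-\delta-32\eta$, and then $F_0>-mw$. Lemma 3.2 gives $\Pr(|F_0|\le2mw)\le0.03$. So $F_0>2mw$ with probability at least $0.9$, and in that case the rule prefers $a$ unless some module is loud.

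Let $N_{j,i}$ count the examples in block $j$ among the last $n_i$. By the Chernoff bound and $\vartheta_i^2\le1/(6m)$, we have $N_{j,i}\le2\ln L/\vartheta_i^2$ for all $i,j$, except with probability $mL^{1-2m}\le1/9$. Fix such a $Z$ and a block $j\ge3$.

Let $\lambda_i$ be the likelihood ratio of the hidden bits of this block under stream $i$ against the stationary law. For $i\le i'$, under the stationary law,

$$\mathbb E[\lambda_i\lambda_{i'}]=e^{N_{j,i}(\Lambda(\vartheta_i+\vartheta_{i'})+\Lambda(0)-\Lambda(\vartheta_i)-\Lambda(\vartheta_{i'}))}\le e^{N_{j,i}\vartheta_i\vartheta_{i'}/4}\le(\sqrt L)^{2^{i-i'}}\le1+2^{i-i'}\sqrt L.$$

So $L^{-1}\sum_i\lambda_i$ has mean 1 and variance at most $3/\sqrt L\le3/m$.

Suppose module $j$ is loud with stationary probability $\epsilon_j$. For uniformly random $i$, Cauchy–Schwarz shows that it is loud with probability at most $\epsilon_j+\sqrt{3\epsilon_j/m}$. These bounds sum to at most $32\eta+\sqrt{96\eta}$, which is at most $0.1$ for small $\delta_0$.

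Hence for some $i$ and some value of $U$, the rule errs with probability at least $0.9-1/9-0.1>\delta$. This forces

$$n(\gamma_i)\ge n_i+1\ge\frac{\alpha^2m\ln L}{576\,\gamma_i^2}.$$

As $L\to\infty$, the index $i$ tends to infinity, because each $n(\gamma_i)$ is finite. Finally, $\ln L\ge\ln i\sim\ln\ln(1/\gamma_i)$. ∎

## 5 Matching Algorithms

Both algorithms use the same windows. At time $\tau$, for each $\ell\ge0$ with $2^\ell\le\tau$, window $\ell$ holds the last $n_\ell=2^\ell+(\tau\bmod2^\ell)$ examples.

Suppose the last $n\ge2$ examples follow a distribution $D$ of gap at least $\gamma$. The earlier examples may be arbitrary. Put $\ell^*=\lfloor\log_2n\rfloor-1$. Windows $0,\dots,\ell^*$ contain only examples from $D$, and $2^{\ell^*}>n/4$.

We assume $\delta\le1/2$ and write $C$ for a large absolute constant. For the frequency $\hat q$ of an event of probability $q$ in $N$ trials, we use the standard bounds

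$$\Pr\big(N\,\mathrm{KL}(\hat q\|q)>z\big)\le2e^{-z},\qquad(\sqrt{\hat q}-\sqrt q)^2\le\mathrm{KL}(\hat q\|q).\tag{3}$$

**5.1 One estimator per counter.** The estimator intersects confidence intervals, as in [12, 17]. Let $\hat q_\ell$ be the mean of its bits in window $\ell$, and put

$$L_\ell=\ln\frac{4AV(\ell+2)^2}{\delta},\qquad\mathcal I_\ell=\Big\{q\in[0,1]:\ |\sqrt q-\sqrt{\hat q_\ell}|\le\sqrt{L_\ell/n_\ell}\Big\}.$$

It outputs a point of $\mathcal I_0\cap\dots\cap\mathcal I_\ell$, for the largest $\ell$ at which this set is nonempty.

**THEOREM 5.1.** *Let $\kappa_D=\max_a\big(\sum_v\sqrt{\Pr_D(a=v)}\big)^2\le V$. The counter node with this estimator ranks the best attribute first, with probability at least $1-\delta$, whenever*

$$n\ge C\Big(\frac{\kappa_D}{\gamma^2}+\frac V\gamma\Big)\ln\frac{AV\ln(e/\gamma)}{\delta}.$$

*Proof.* By (3) and a union bound, with probability at least $1-\delta$ every interval with $\ell\le\ell^*$ contains its true value, for all $2AV$ counters. Each output then lies in its $\mathcal I_{\ell^*}$, so

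$$\Big|\sqrt{\hat P_{a,v,k}}-\sqrt{P_{a,v,k}}\Big|\le\epsilon:=4\sqrt{L_{\ell^*}/n}.$$

With $\rho=\sqrt{x^2+y^2}$, we have $\partial_x\phi(x^2,y^2)=4x\ln(\rho/x)\in[0,2\rho]$, and likewise for $y$. The partial derivatives of $x^2+y^2$ obey the same bound. So the term of value $v$, in either the numerator or the denominator of $\hat H(a)$, is off by at most $4\epsilon\sqrt{\Pr_D(a=v)}+6\epsilon^2$.

Both sums are therefore off by at most $E=4\epsilon\sqrt{\kappa_D}+6V\epsilon^2$. The assumption on $n$ gives $E\le\gamma/8$. As $H(a)$ and $\gamma$ are at most $\ln2$,

$$|\hat H(a)-H(a)|\le\frac{(1+\ln2)E}{1-E}<\gamma/2$$

for every attribute. ∎

On the distributions of Section 3 we have $\kappa_D\le2\kappa$. So the dependence on the loads in Theorem 3.1 is also correct, up to the logarithm.

**5.2 One module per block.** A union bound over modules would leave a spurious $\ln m$. We remove it by letting a module report moderate evidence of change only occasionally, with a correspondingly larger weight.

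For a block $B$ of attribute $a$, let $\Phi=\sum_{v\in B}\phi(P_{a,v,0},P_{a,v,1})$. Let $\hat\Phi_\ell$ be the same sum with the empirical frequencies of window $\ell$. Let $\hat p_\ell$ be the fraction of that window falling in $B$. In this subsection put

$$r_\ell(z)=3\sqrt{\frac{\hat p_\ell z}{n_\ell}}+\frac{6(z+|B|)}{n_\ell},\qquad\bar r_\ell=r_\ell+r_{\ell+1},\qquad L_\ell=\ln\frac{25A(\ell+2)^2}{\delta}.$$

> BLOCKOUTPUT$(B)$
>
> 1. Set $S$ to the value of $\hat\Phi_\ell$ on the longest window.
> 2. For each other window $\ell$:
>    - Let $d_\ell=\hat\Phi_\ell-\hat\Phi_{\ell+1}$, and let $z_\ell$ be the least $z\ge0$ with $|d_\ell|\le\bar r_\ell(z)$.
>    - Let $\pi_\ell=0$ if $z_\ell\le2L_\ell$, and $\pi_\ell=\min\{1,e^{z_\ell/2}/m\}$ otherwise.
>    - With probability $\pi_\ell$, using a fresh coin, add $d_\ell/\pi_\ell$ to $S$.
> 3. Return $S$.

**THEOREM 5.2.** *Let $m\ge1$ and $\gamma\le1/V$. The block node with these modules ranks the best attribute first, with probability at least $1-\delta$, whenever*

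$$n\ge C\,m\,\frac{\ln(A/\delta)+\ln\ln(e/\gamma)}{\gamma^2}.$$

**LEMMA 5.1.** *If window $\ell$ contains only examples from $D$, then for every set $B$ of values and every $z\ge0$,*

$$\Pr\big(|\hat\Phi_\ell-\Phi|>r_\ell(z)\big)\le5e^{-z}.$$

*Proof.* Write $N=n_\ell$ and $p=\Pr_D(a\in B)$. For an example $(v_i,y_i)$, put $\xi_i=\mathbf 1_{v_i\in B}\ln(1/\Pr_D(y_i\mid v_i))$. Then $\mathbb E\xi_i=\Phi$, and

$$N\hat\Phi_\ell=\sum_i\xi_i-\Delta,\qquad\Delta=\sum_{v\in B}N_v\,\mathrm{KL}(\hat q_v\|q_v)\ge0.$$

Here $N_v$ counts the value $v$, and $\hat q_v,q_v$ are the empirical and true probabilities of class 1 given $v$.

We have $\Pr(\xi_i>x)\le2pe^{-x}$, so $\mathbb E\xi_i^k\le2p\,k!$. Under this moment condition, Bernstein's inequality [5, Theorem 2.10] gives

$$\Big|\frac1N\sum_i\xi_i-\Phi\Big|\le\sqrt{8pz/N}+z/N$$

except with probability $2e^{-z}$.

Given the $v_i$, the terms of $\Delta$ are independent. Integrating the tail in (3) for each term gives $\mathbb Ee^{\Delta/2}\le3^{|B|}$. So $\Delta\le2|B|\ln3+2z$ except with probability $e^{-z}$.

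Finally, (3) gives $\sqrt p\le\sqrt{\hat p_\ell}+\sqrt{z/N}$ except with probability $2e^{-z}$. Combining the three bounds proves the lemma. ∎

The proof applies to a sample of any fixed size. Taking $B$ to be all values shows that counters reset at the change need $O(\ln(A/\delta)/\gamma^2+V/\gamma)$ examples. This is $O(t)$ for two attributes and $\gamma\le1/V$.

*Proof of Theorem 5.2.* Fix an attribute. For $\ell<\ell^*$, Lemma 5.1 gives $\Pr(z_\ell>z)\le10e^{-z}$. Hence

$$\mathbb E\pi_\ell\le\frac1m\Big(10e^{-L_\ell}+\int_{2L_\ell}^\infty5e^{-z/2}\,dz\Big)=\frac{20e^{-L_\ell}}m.$$

Except with probability $20e^{-L_\ell}$, no module adds anything at this level.

For $\ell\ge\ell^*$, condition on the data and put $\rho_\ell^2=m\sum_B\bar r_\ell(2L_\ell)^2$. By Cauchy–Schwarz, the blocks with $\pi_\ell=0$ have $\sum|d_\ell|\le\rho_\ell$. For any other block, the amount added has mean $d_\ell$ and variance

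$$d_\ell^2\Big(\frac1{\pi_\ell}-1\Big)\le m\,e^{-z_\ell/2}\Big(\frac{z_\ell}{2L_\ell}\Big)^2\bar r_\ell(2L_\ell)^2\le m\,e^{-L_\ell}\,\bar r_\ell(2L_\ell)^2.$$

We used that $\bar r_\ell(z)/z$ decreases, that $z^2e^{-z/2}$ decreases for $z\ge4$, and that $2L_\ell\ge4$. By Chebyshev's inequality, the total added at level $\ell$ is within $2\rho_\ell$ of $\sum_Bd_\ell$, except with probability $e^{-L_\ell}$.

The $d_\ell$ telescope. Outside the exceptional events, the sum of the outputs is thus within $2\sum_{\ell\ge\ell^*}\rho_\ell$ of $\sum_B\hat\Phi_{\ell^*}$. Apply Lemma 5.1 to the set of all values, with $z=L_{\ell^*}$. Except with probability $5e^{-L_{\ell^*}}$, the last sum is within $O(\sqrt{L_{\ell^*}/n}+(L_{\ell^*}+V)/n)$ of $H(a)$. Over all attributes, the failure probabilities total at most $25A\sum_\ell e^{-L_\ell}\le\delta$.

Since $\sum_B\hat p_\ell=1$ and $\sum_B|B|^2\le V^2$,

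$$\rho_\ell=O\Big(\sqrt{mL_\ell/2^\ell}+(mL_\ell+V\sqrt m)/2^\ell\Big).$$

These bounds decrease geometrically, because $L_{\ell+1}\le1.2L_\ell$. The total error is therefore

$$O\Big(\sqrt{mL_{\ell^*}/n}+(mL_{\ell^*}+V\sqrt m)/n\Big),$$

which is below $\gamma/2$ under the assumptions on $n$ and $\gamma$. ∎

**5.3 Time and memory.** Window $\ell$ consists of the last completed interval of length $2^\ell$ and the current incomplete one. It needs two counts per attribute, value and class. Both algorithms thus keep $O(AV\log\tau)$ counts per node, the same order as the `ADWIN` node of [4] on a window of length $\tau$. An update or a ranking takes $O(AV\log\tau)$ elementary operations. Neither algorithm knows $\gamma$ or $T$.

## 6 Related Work

The closest work is Theorem 5.1 of [4]. We know of no earlier lower bound for its architecture. Later theory on Hoeffding trees has concentrated on the validity of the split test [22, 1]. Tracking a single mean is analyzed in [15, 11], and choosing one window for a whole learning problem in [18]. The loss studied here arises only when several separately adapted statistics are combined. A variance-sensitive threshold for `ADWIN` was already suggested in [3], and Section 5.1 relies on the same idea.

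Related effects are known in statistics. Cai [7] shows that coordinatewise rules pay a logarithmic price for adaptation in function estimation. Banerjee, Durot and Sen [2] find a conflict between pointwise and uniform performance when certain local estimators are averaged. Szabó and van Zanten [23] show that a natural distributed tuning method fails to adapt to smoothness. A recent preprint [25] bounds the sampling cost of workers that decide in isolation when to stop.

The nearest lower bound in form is that of Vuursteen, Szabó, van der Vaart and van Zanten [24], for combining one real statistic per study. They allow more general combining functions, but assume Hölder continuity and bounded first moments. Their loss comes from compressing high-dimensional data. Our scores are unrestricted, each module faces a single parameter, and the loss comes from the unknown time scale. If the task is only to *detect* a change between known laws, summing local CUSUM statistics is first-order optimal [19].

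Several ingredients of our proofs are borrowed. The digit-by-digit step in Lemma 3.2 is the usual argument for the one-way communication cost of comparing integers [20]. Lemma 3.3 is a three-point relative of the constrained risk inequality [6]. The mixture over scales in Theorem 4.2 is a standard device in adaptive testing. Section 5.2 uses inverse probability weighting [13] on a telescoping sum, as in [21].

## 7 Conclusions and Future Work

For small gaps and error probabilities, a node that adds the outputs of $m$ separately adapting modules pays a factor of order $m$ in recovery time. For two attributes, Theorems 3.1, 4.2 and 5.2 determine the optimal time up to a constant, with the iterated logarithm attained along a sequence of gaps. With one estimator per counter the factor is $V$, up to a logarithm. A ranking that recovers within a constant times $t$ is therefore out of reach for every estimator. Removing the factor requires a change of design, and choosing the window jointly for the counters of one attribute is enough.

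Three questions remain. The first is whether the $\ln V$ in Theorem 5.1 is needed for counter nodes at constant confidence. The second is the dependence on the number of classes. The third is how the price falls when modules may exchange a few messages or be reset together frequently, which our model excludes.
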